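# Counting Kinks: Mixup Distillation Recovers a ReLU Teacher of Any Width from $O(d)$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network can inherit adversarial robustness by imitating a robust teacher on mixup examples. These examples fill only a one-dimensional set, while an attacker may move in all $d$ input directions. How many natural examples make this set large enough? For ReLU networks trained with weight decay, we show that $\Theta(d)$ are enough, whatever the widths of the two networks. The minimum-norm student that matches a two-layer teacher on all pairwise mixups then equals the teacher everywhere, under one condition on how the teacher's neurons split the data. For Gaussian inputs and a zero-bias teacher of subexponential width, $1.7d$ examples suffice, while $d$ never do. Recovery tolerates inverse-polynomial errors. It extends to deep networks distilled through normalized features and to a layer of max-pooled convolutional channels. With a modified penalty, $d+2$ examples suffice at every depth and width.

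## 1 Introduction

The usual defense against adversarial perturbations is to train on them [3]. Robust distillation tries to pay this cost only once, for a teacher, and to pass the benefit to other models. Most methods still probe the teacher near each example, through attacks [4] or input gradients [5]. MixACM [1] does neither. It matches logits and normalized channel activations on convex combinations of two examples, and it remains effective on a fraction of the training set.

This is surprising for ReLU networks. The mixups of $n$ examples form $\binom n2$ line segments, which we call chords. One extra neuron can be silent on every chord and still destroy robustness. Moreover, a teacher of width $m$ has about $md$ parameters, so the number of examples should seemingly grow with $m$.

How many natural examples does mixup distillation need to transfer all of a teacher's robustness? We show that the width drops out. Along a chord, the teacher has a kink wherever one of its neurons switches. A teacher neuron that splits the data evenly produces order $n^2$ kinks. Any other hyperplane passes through only $O(d^2)$ of the teacher's kinks, however many there are. Once $n$ exceeds a multiple of $d$, the cheapest way to reproduce the kinks is to copy the neurons. Our contributions are:

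1. We prove exact recovery of two-layer teachers from $O(d)$ examples, with arbitrary output signs and no separation between neurons. We also prove a stable version with finitely many mixups.
2. We extend exact recovery to deep networks distilled through normalized features, and to a layer of max-pooled channels.
3. We show that both ingredients matter. Without weight decay, robustness can be lost. Without mixup, even adversarial distillation can need $d^r$ examples, for any fixed $r$.

## 2 Related Work

**Mixup and Robustness Transfer.** Mixup was introduced in [2]. Awais et al. [1], following [6], compare adversarial and mixup training losses through a second-order expansion. That comparison does not determine the student away from the data. Mixup-based distillation is studied empirically in [7, 8], and failures of adversarial distillation are analyzed in [9].

**Teacher Recovery.** Tian [10] proves that student neurons align with teacher neurons, using augmented data and a sample size that grows like the $5/2$ power of the total width. Akiyama and Suzuki [11] recover orthogonal teachers with positive output weights from $\mathrm{poly}(m,d)$ samples. Wang et al. [12] find a transition at $n=2d$ for a planted linear map, and recover a single normalized neuron above it. Conditions for sparsity and uniqueness appear in [13]. Extraction algorithms [14, 15] also exploit kinks on segments. They choose their own queries and need no data, whereas we analyze the minimizers of a training objective on the inputs that mixup supplies.

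**Recovery from Projections.** The closest ideas come from tomography. Dossal, Duval and Poon [16] recover a signed discrete measure from $d+1$ random lines by averaging one-dimensional dual certificates. Tanguy, Flamary and Delon [17] show that random projections of total dimension above $d$ determine a discrete probability measure with any number of atoms. We borrow the averaged certificate and the overdetermination argument. Three things differ here. Chords share endpoints, so they are dependent. A chord sees only the neurons that cross it, with unequal weights. In deep networks the chords are also bent. The link between weight decay and changes of slope is from [18], and our block architecture follows [19].

## 3 Setup

The examples $x_1,\dots,x_n$ are drawn independently from a distribution with a density on $\mathbb R^d$. The teacher is fixed before they are drawn. For a pair $e=\{i,j\}$ with $i<j$, the chord is $x_e(t)=(1-t)x_i+tx_j$, $t\in[0,1]$.

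**Networks:** A *neuron* is an affine function $u(z)=\langle w,z\rangle+b$ with $\|w\|=1$. With $\sigma(y)=\max(y,0)$, a *block* and its *cost* are
$$F(z)=Az+c+\sum_s a_s\,\sigma(u_s(z)),\qquad R(F)=\sum_s\|a_s\|,$$
where the $a_s$ are nonzero vectors. The cost is the weight decay $\frac12\sum_s(\|a_s\|^2+\|w_s\|^2)$ minimized over rescalings of the neurons. Biases and the skip connection are not penalized.

A network is $f=F_L\circ\dots\circ F_1$, with features $\Phi_l=F_l\circ\dots\circ F_1\in\mathbb R^{d_l}$, $\Phi_0=\mathrm{id}$ and $d_0=d$. Its cost is $\sum_lR(F_l)$. Thus $L=1$ is a two-layer network. The student $f^S$ shares $L$ and the $d_l$ with the teacher $f^T$, but has arbitrary finite widths. Each teacher block has neurons $h_1,\dots,h_m$ with output weights $a_k^T$, where $m\ge1$ may depend on the block.

We assume throughout that the teacher is *regular*:

- For $l<L$ we have $d_l\ge2$, and in block $l$ the matrix $A+\sum_{k\in I}a^T_kw_k^\top$ has rank $d_l$ for every set $I$ of neurons.
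- For any two hidden neurons, the inputs at which both pre-activations vanish lie in finitely many affine subspaces of codimension two.

For $L=1$ this only says that the teacher's hyperplanes are distinct. If $d\ge d_1\ge\dots\ge d_{L-1}\ge2$, it holds for generic skip matrices and biases.

**Mixup Matching:** A student *matches* if, at every point of every chord, $f^S=f^T$ and $\Phi_l^S$ is a positive multiple of $\Phi_l^T$ for all $l<L$. With centered logits, this says that the KL and activated channel map (ACM) losses of [1] vanish, for feature maps of spatial size one. We omit the label loss. A *minimizer* is a matching student of least cost.

**Kinks:** A *kink* of a teacher neuron $h$ in block $l$ is a zero of $t\mapsto h(\Phi^T_{l-1}(x_e(t)))$ on some chord. Let $G(h)$ be the sum of the absolute slopes of these functions over all kinks of $h$. Let $\gamma_l$ be the minimum of $G(h)/n^2$ over block $l$. For $L=1$,
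$$\gamma=\min_k\frac1{n^2}\sum_{h_k(x_i)>0>h_k(x_j)}\big(h_k(x_i)-h_k(x_j)\big).$$
Finally, $\Lambda^2$ is the largest eigenvalue of $\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^\top$.

## 4 Analysis: How Many Examples Transfer Robustness?

We first state the recovery theorems and then ask which ingredients they need. Proofs are in the supplementary material.

### 4.1 Theoretical Analysis

**Exact Transfer.** For $L=1$, put
$$n_0=(d+1)\Big(\frac{\Lambda}{2\gamma}\Big)^{2/3}.$$

**Theorem 4.1.** *Let $L=1$. Almost surely, if $n>n_0$, then the teacher is a minimizer, and every minimizer equals $f^T$ on all of $\mathbb R^d$. For $x_i\sim N(0,I_d)$, the condition $n>n_0$ holds in the following cases.*

*(a) If all teacher biases satisfy $|b_k|\le B$ and $n\ge C_Bd$, it holds with probability at least $1-e^{-d}$, for every width $m$.*

*(b) If the biases are zero, $\log m=o(d)$ and $n\ge1.7d$, it holds with probability tending to one as $d\to\infty$.*

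The student therefore has exactly the teacher's robust accuracy, under every threat model. The order $d$ is optimal: when $n\le d$, adding an affine function that vanishes on the data changes neither the match nor the cost. Some condition on $\gamma$ is also needed, because a neuron with all examples on one side is affine on every chord.

**Inexact Matching.** For an affine function $v$, let $\|v\|_\infty$ be its supremum norm on the unit ball.

**Theorem 4.2.** *Let $L=1$, and let the data lie in the unit ball. Suppose that $\mathbb P(|v(x)|\le\tau\|v\|_\infty)\le\kappa\tau$ for all nonzero affine $v$ and all $\tau>0$, and that $\|h_k\pm h_{k'}\|_\infty\ge\Delta$ for $k\ne k'$. Take*
$$Q\ge\max\{100,m,n,\kappa,1/\Delta,R(f^T)\}\quad\text{and an integer}\quad M\ge Q^{70}.$$
*With probability at least $1-1/Q$, the following holds if $n\ge4n_0$. Let a student have $R(f^S)\le R(f^T)+1/M$, and let $\|f^S-f^T\|\le1/M$ at all mixups with $t\in\{0,\frac1M,\dots,1\}$. Then*
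$$\sup_{\|x\|\le1}\|f^S(x)-f^T(x)\|\le1/Q.$$

Width and separation affect the number of mixups and the precision, but not the threshold $4n_0$. For example, take the summed squared error on this grid plus $R(f^S)/(QM^2)$. Any student that does at least as well as the teacher on this objective meets the hypotheses. It inherits every robust prediction that the teacher makes with margin above $2/Q$ inside the ball.

**Deep Networks.** Put $B_l=\Lambda\prod_{l'<l}\big(\|A^T_{l'}\|+2R(F^T_{l'})\big)$, where $A^T_{l'}$ is the teacher's skip matrix.

**Theorem 4.3.** *Almost surely, if $n\ge(d+1)\max_lB_l/\gamma_l$, then minimizers exist. Every minimizer satisfies $f^S=f^T$ and $\Phi^S_l=\rho_l\Phi_l^T$ on $\mathbb R^d$, for constants $\rho_l>0$.*

For identity skip connections, $B_l\le\Lambda e^{2R(f^T)}$. Depth and width then enter only through the teacher's cost and the $\gamma_l$. The proof also reveals a second role for mixup. ACM normalization leaves the scale of the features free at each input, and piecewise linearity along chords forces that scale to be constant.

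**Max-Pooled Channels.** Let $\Pi_1,\dots,\Pi_P$ extract $P\ge2$ disjoint patches of $D$ pixels. A unit filter $w$ has channel activation $\varphi_w(x)=\max_p\sigma(\langle w,\Pi_px\rangle)$, as in [1]. Consider networks $f=\sum_sa_s\varphi_{w_s}$ with cost $\sum_s\|a_s\|$, matched through their outputs.

**Theorem 4.4.** *Let $x_i\sim N(0,I_d)$, and let the teacher have $m$ pairwise non-parallel filters. There is an absolute constant $C$ such that, if $n\ge C(D+\log m)$, the following holds with probability at least $1-2e^{-n/C}$. The teacher is a minimizer, and every minimizer uses only teacher filters and equals $f^T$ on $\mathbb R^d$.*

Here the number of images is independent of the image size.

### 4.2 Considerations for Algorithmic Design

**Penalizing Crossings.** A different penalty removes all dependence on $\Lambda$, $\gamma_l$ and the teacher's cost. For a continuous piecewise affine $v$ on $[0,1]$, extended by constants to $\mathbb R$, let
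$$J(v)=\tfrac12\sum_{t:\,v(t)=0}\big(|v'(t-)|+|v'(t+)|\big).$$
For a student neuron $u$ in block $l$, put $J(u)=\sum_eJ(u\circ\Phi^S_{l-1}\circ x_e)$. A neuron *splits* the sample if it is active on some example and inactive on another.

**Theorem 4.5.** *Let $n\ge d+2$. Almost surely, the following holds if every teacher neuron splits the sample. Consider the matching students whose neurons all split the sample, with scales fixed by $\|\Phi_l^S(x_1)\|=\|\Phi_l^T(x_1)\|$. The teacher minimizes $\sum_s\|a_s\|J(u_s)$, summed over all blocks, and every student attaining this minimum equals $f^T$ on $\mathbb R^d$. For $d\ge2$, the statement is false with $n=d+1$.*

**Both Ingredients Are Needed.**

**Proposition 4.6.** *Fix $r\ge1$ and $\epsilon=1/(4r)$. For each $d\ge r$ there are a data distribution and a random two-layer teacher with the following properties. The label is the sign of the teacher, and the teacher has robust accuracy one at $\ell_\infty$ radius $\epsilon$.*

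*(a) If $n\ge C_rd$, every minimizer equals the teacher with probability at least $1-e^{-d}$.*

*(b) Any learner that sees the teacher only within distance $\epsilon$ of the examples has expected clean accuracy at most $\frac12+\frac12\sqrt{n/\binom dr}$.*

*(c) If $n\to\infty$ and $\log n=o(d)$, then with probability tending to one, some matching student with one extra neuron has clean accuracy $1-o(1)$ and robust accuracy at most $\frac12+o(1)$.*

Part (b) covers clean distillation, gradient matching and adversarial distillation.

## 5 Conclusion

Pairwise mixup and weight decay determine a ReLU teacher from a number of natural examples linear in the input dimension. A wider teacher requires more evaluations along the chords, but not more examples.

The results concern optimal or nearly optimal students. We do not prove that gradient descent finds them, and we report no experiments. The constant $1.7$ and the exponent $70$ are not optimized. Deep networks with a spatial maximum at every block, as used in [1], remain open.

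# Supplementary Material

## A Theoretical Results

We prove two lemmas and then the results in order. We use the following standard facts [20].

- An $n\times D$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt D+\tau$ with probability $1-2e^{-c\tau^2}$. Up to a constant factor, the same bound holds for independent, centered, uniformly bounded entries.
- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $\tau$ with probability at most $2e^{-\tau^2/2}$.
- The empirical frequencies of all halfspaces are within $C\sqrt{d/n}+\tau$ of their probabilities, with probability $1-2e^{-2n\tau^2}$.

### A.1 Two Lemmas

Fix a teacher block. Let $\Phi=\Phi^T_{l-1}$ be its input and $q=d_{l-1}\le d$ the input dimension. By regularity, $\Phi$ agrees at each point with one of finitely many surjective affine maps $\Psi$. So the preimage under $\Phi$ of an affine subspace lies in finitely many affine subspaces of the same codimension.

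Let $N$ be an affine subspace of codimension at least two, and let $x_i\notin N$. The chord from $x_i$ to $x_j$ meets $N$ only if $x_j$ lies in the affine hull of $N\cup\{x_i\}$, which is a null set. Together with the existence of a density, this gives the following almost surely:

- No function $h_k\circ\Psi$ vanishes at an example, and no two teacher pre-activations vanish at the same point of a chord.
- Hence kinks are finite in number, interior, and have nonzero slope. Moreover, $\Phi$ is affine near each kink.
- If $n>q$, the points $\Phi(x_i)$ affinely span $\mathbb R^q$.
- If $l\ge2$, then $\Psi(x_i)$ and $\Psi(x_j)$ are linearly independent for all $\Psi$ and all $i\neq j$.

**Lemma A.1.** *Let $h_1,\dots,h_m$ be nonconstant affine functions on $\mathbb R^q$, and let $\mathcal M$ be a finite set of affine maps $\mathbb R^q\to\mathbb R^D$. Call $\theta\in\mathbb R^D$ exceptional if $z\mapsto\langle\theta,Mz\rangle$ is a multiple of some $h_k$ for some $M\in\mathcal M$. Let $E(\theta)$ be the graph of pairs $e$ for which some point $z=\Phi(x_e(t))$ satisfies $h_k(z)=\langle\theta,Mz\rangle=0$, for some $k$ and $M$. Almost surely, for every non-exceptional $\theta$, every forest in $E(\theta)$ has at most $D-1$ edges.*

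**Proof:** Fix a forest with edges $e_1,\dots,e_D$ and labels $(k_r,M_r)$. There are finitely many such choices. Root each tree, and order the edges so that $e_r=\{i_r,j_r\}$ with $j_r$ on no earlier edge. Reveal the examples in this order, with $x_{i_r}$ before $x_{j_r}$.

Before $x_{j_r}$ is revealed, we know the finitely many subspaces
$$V=\mathrm{span}(M_1z_1,\dots,M_{r-1}z_{r-1}),$$
where each $z_s$ is a zero of $h_{k_s}$ on the curve $\Phi\circ x_{e_s}$. Call $V$ *good* if it does not contain $M_r(\{h_{k_r}=0\})$. For good $V$, the set $\{z:h_{k_r}(z)=0,\ M_rz\in V\}$ has codimension at least two. Almost surely, the new chord misses its preimage under $\Phi$. So $M_rz_r\notin V$ for every good $V$ and every zero $z_r$ on the new curve.

Now suppose that a non-exceptional $\theta$ is orthogonal to $M_1z_1,\dots,M_Dz_D$. Each successive span lies in $\theta^\perp$. It is good, since otherwise $\langle\theta,M_r\,\cdot\rangle$ would vanish on $\{h_{k_r}=0\}$ and be a multiple of $h_{k_r}$. So the $D$ vectors are linearly independent. This forces $\theta=0$, which is exceptional. $\square$

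Take $\mathcal M=\{z\mapsto(z,1)\}$. For every neuron $u\notin\{\pm h_k\}$, the graph $E(u)$ of chords on which $u$ vanishes at a kink then has no forest with more than $q$ edges.

In any graph with this property, the sizes $\nu_1,\nu_2,\dots\ge2$ of the nontrivial components satisfy $\sum(\nu_c-1)\le q$. Since $\nu^p+\nu'^p\le(\nu+\nu'-1)^p$ for $p\in\{2,3\}$ and $\nu,\nu'\ge2$, we get
$$\sum_c\nu_c^p\le(q+1)^p\qquad(p=2,3).\tag{1}$$

Let $K_k(u)$ be the sum of the absolute slopes of $u\circ\Phi\circ x_e$ over those kinks of $h_k$ at which $u$ vanishes. Write $G_k=G(h_k)$. Then $K_k(\pm h_k)=G_k$, and $K_k(\pm h_{k'})=0$ for $k'\neq k$.

**Lemma A.2.** *Let $n>q$ and all $G_k>0$. Let $\pi$ be a positive cost on a class of neurons that contains every $\pm h_k$, with $\pi(h_k)=\pi(-h_k)$. Suppose that every other neuron $u$ in the class satisfies*
$$\sum_k\frac{\pi(h_k)K_k(u)}{G_k}<\pi(u).\tag{2}$$
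*Let $F$ be a block with neurons in the class that agrees with $F^T$ on the curves $\Phi\circ x_e$. Then $\sum_s\|a_s\|\pi(u_s)\ge\sum_k\|a_k^T\|\pi(h_k)$, with equality only if $F=F^T$ on $\mathbb R^q$.*

**Proof:** At a kink of $h_k$ the curve is locally affine. The derivative of $F$ along it therefore jumps by $\sum_sa_s|\text{slope of }u_s|$, summed over the $u_s$ that vanish there. This equals the teacher's jump, $a_k^T|\text{slope of }h_k|$. Summing over the kinks of $h_k$ gives
$$\sum_sa_sK_k(u_s)=a_k^TG_k.\tag{3}$$
Hence
$$\sum_k\|a_k^T\|\pi(h_k)\le\sum_s\|a_s\|\sum_k\frac{\pi(h_k)K_k(u_s)}{G_k}\le\sum_s\|a_s\|\pi(u_s).$$
The last inequality is strict unless every $u_s$ is some $\pm h_k$. In that case, (3) says that the weights attached to $\pm h_k$ sum to $a_k^T$. Since $\sigma(-h)=\sigma(h)-h$, the difference $F-F^T$ is affine. It vanishes at the points $\Phi(x_i)$, so it is zero. $\square$

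### A.2 Proof of Theorem 4.1

For a neuron $u$, write $u_i=u(x_i)$ and let $\bar u$ be the sample mean. Consider a set $C$ of $\nu$ examples, with $u$ positive on $\alpha$ of them and negative on $\beta$. By Cauchy–Schwarz,
$$\sum_{\substack{i,j\in C\\u_i>0>u_j}}(u_i-u_j)=\beta\sum_{\substack{i\in C\\u_i>0}}(u_i-\bar u)-\alpha\sum_{\substack{j\in C\\u_j<0}}(u_j-\bar u)\le\frac{\nu^{3/2}}2\Big(\sum_{i\in C}(u_i-\bar u)^2\Big)^{1/2},$$
because $\alpha\beta(\alpha+\beta)\le\nu^3/4$. Taking $C$ to be the whole sample and $u=h_k$ gives $\gamma\le\Lambda/2$. Hence $n_0\ge d+1$.

Now let $E$ be a graph with no forest of more than $q$ edges. Sum the last display over its components, and use Cauchy–Schwarz and (1):
$$\sum_{\{i,j\}\in E:\ u_iu_j<0}|u_i-u_j|\le\tfrac12(q+1)^{3/2}\sqrt n\,\Lambda.\tag{4}$$

Let $u\notin\{\pm h_k\}$. On each chord, $u$ has at most one zero with nonzero slope, and at most one teacher neuron has a kink there. So $\sum_kK_k(u)$ is at most the left side of (4), with $E=E(u)$ and $q=d$. Since $G_k\ge\gamma n^2$,
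$$\sum_k\frac{K_k(u)}{G_k}\le\frac\Lambda{2\gamma}\Big(\frac{d+1}n\Big)^{3/2}=\Big(\frac{n_0}n\Big)^{3/2}<1.$$
Lemma A.2 with $\pi\equiv1$ proves the main statement.

For (a), let $p=\mathbb P(N(0,1)>B+1)$. When $n\ge C_Bd$, the following holds with probability at least $1-e^{-d}$. We have $\Lambda\le3$, and every halfspace $\{h_k>1\}$ or $\{h_k<-1\}$ contains at least $pn/2$ examples. Then $\gamma\ge p^2/2$, so $n>n_0$ for large enough $C_B$.

For (b), write $G_k/n^2=p_-\mu_++p_+\mu_-$. Here $p_\pm$ are the fractions of examples on the two sides of $h_k$, and $\mu_\pm=\frac1n\sum_i\sigma(\pm h_k(x_i))$. Concentration and a union bound over $k$ give $\gamma=(2\pi)^{-1/2}+o(1)$ in probability. Also $\Lambda\le1+\sqrt{d/n}+o(1)$. Thus
$$(n_0/n)^{3/2}\le\sqrt{\pi/2}\,\big(1+1.7^{-1/2}\big)\,1.7^{-3/2}+o(1),$$
and the constant is below $0.9992$. $\square$

### A.3 Proof of Theorem 4.2

We may assume $n\ge4(d+1)$ and $|b_k|\le1$ for all $k$, since otherwise $n\ge4n_0$ is impossible. Student neurons with $|b|>1$ are affine on the ball, and we absorb them into the skip connection. Set
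$$\xi=Q^{-5},\qquad\rho=Q^{-15},\qquad\eta=Q^{-52}.$$
Call a neuron with $|b|\le1$ *far* if its $\|\cdot\|_\infty$ distance from every $\pm h_k$ is at least $\rho$. Otherwise call it *near*.

**A small-ball estimate.** Let $h$ be a teacher neuron, and let $u$ be a neuron at distance at least $\delta$ from $\pm h$. For every real $c$ we have $\|u-ch\|_\infty\ge|1-|c||$. Since $\|h\|_\infty\le2$, it follows that $\delta\le3\|u-ch\|_\infty$.

Condition on $x_i$ with $|h(x_i)|\ge\xi$, and put $v=u(x_i)h-h(x_i)u$. Then $\|v\|_\infty\ge\xi\delta/3$. At a kink $z$ of $h$ on the chord $\{i,j\}$, we have $u(z)=v(x_j)/(h(x_j)-h(x_i))$. The denominator is at most $2$ in absolute value, so
$$\mathbb P\big(\text{such a kink exists and }|u(z)|\le\tau\ \big|\ x_i\big)\le\frac{6\kappa\tau}{\xi\delta}.\tag{5}$$

**Four events.**

1. *All $|h_k(x_i)|\ge\xi$.* This fails with probability at most $mn\kappa\xi\le Q^{-2}$.

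2. *At each kink $z$ of $h_k$, we have $|h_{k'}(z)|\ge Q^{-14}$ for all $k'\ne k$.* By (5) with $\delta=\Delta$, event 1 holds and this one fails with probability at most $6Q^{-3}$.

3. *For each far $u$, the chords with a kink $z$ satisfying $|u(z)|\le2\eta$ contain no forest with $2(d+1)$ edges.* Take an $\eta$-net of the far neurons, of size at most $(5/\eta)^{d+1}$. There are at most $Q^{6(d+1)}$ forests with edges labelled by teacher neurons. Reveal the examples as in Lemma A.1, and apply (5) with $\tau=3\eta$ and $\delta=\rho$. Event 1 holds and this one fails with probability at most
$$(5/\eta)^{d+1}(18Q^{24}\eta)^{2(d+1)}=(1620Q^{-4})^{d+1}\le Q^{-2}.$$

4. *Every affine $v$ satisfies $\max_i|v(x_i)|\ge\xi\|v\|_\infty$.* A $\xi$-net of the unit sphere bounds the failure probability by $(3/\xi)^{d+1}(2\kappa\xi)^{2(d+1)}\le Q^{-2}$.

All four hold with probability at least $1-1/Q$. Assume that they do, and that $n\ge4n_0$.

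**Second differences.** Let $g=f^S-f^T$. We have $R(f^S)\le2Q$, so the derivative of $g$ along a chord has total variation at most $6Q$. Comparing $g$ with its linear interpolant on the grid gives $\|g\|\le7Q/M$ on all chords.

By events 1 and 2, kinks are more than $\eta$ from the ends of a chord and more than $2\eta$ from each other. Define
$$T_kf=\frac1{G_k}\sum_{\text{kinks }(e,t)\text{ of }h_k}\frac{f(x_e(t+\eta))-2f(x_e(t))+f(x_e(t-\eta))}\eta.$$
This functional annihilates affine maps, and $T_kf^T=a_k^T$. Each kink contributes at least $2\xi$ to $G_k$, so $\|T_kg\|\le14Q/(M\xi\eta)\le Q^{-11}$. For a neuron $u$,
$$c_k(u):=T_k\sigma(u)=\frac1{G_k}\sum_{\text{kinks }z\text{ of }h_k}\Big(|u_i-u_j|-\frac{|u(z)|}\eta\Big)_+,$$
where $\{i,j\}$ is the chord containing $z$.

Suppose that $u$ is near $\pm h_k$. Then $c_k(u)\le1+\rho/\xi=1+Q^{-10}$. By event 2, $c_{k'}(u)=0$ for $k'\neq k$.

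Suppose that $u$ is far. A nonzero term requires $u$ to change sign within time $\eta$ of the kink. This happens at most once per chord, and it implies $|u(z)|\le2\eta$. Event 3 and (4), with $q=2d+1$, give $\sum_kc_k(u)\le(2n_0/n)^{3/2}\le\frac12$.

**Comparing the networks.** Let $S_k$ index the student neurons near $\pm h_k$, and put $c_s=c_k(u_s)$ for $s\in S_k$. Let $W$ be the total cost of the far neurons. Then
$$\sum_k\Big\|a_k^T-\sum_{s\in S_k}c_sa_s\Big\|\le\frac W2+Q^{-10}.\tag{6}$$
Thus $R(f^T)\le\sum_{\rm near}c_s\|a_s\|+W/2+Q^{-10}$. Combine this with $\sum_{\rm near}\|a_s\|+W\le R(f^T)+1/M$ and $|1-c_s|\le1-c_s+2Q^{-10}$ to get
$$\sum_{\rm near}|1-c_s|\,\|a_s\|+\frac W2\le5Q^{-9}.$$
So $W\le10Q^{-9}$, and (6) gives $\sum_k\|a_k^T-\sum_{s\in S_k}a_s\|\le6Q^{-9}$.

Replace each near neuron by its $\pm h_k$, and use $\sigma(-h)=\sigma(h)-h$. On the ball, $g$ then differs from an affine map by at most
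$$2(W+6Q^{-9})+2Q\rho\le Q^{-8}.$$
That affine map has norm at most $2Q^{-8}$ on the examples. By event 4, applied to each unit linear functional of it, its norm is at most $2Q^{-3}$ on the ball. Hence $\|g\|\le1/Q$ there. $\square$

### A.4 Proof of Theorem 4.3

**The normalization is constant.** Let $1\le l<L$. Take an interval of a chord on which both networks' features are affine in $t$. There $\Phi_l^T=(1-t)y+ty'$ with $y,y'$ linearly independent, and $\Phi_l^S=\rho(t)\Phi_l^T$. So $(1-t)\rho(t)$ and $t\rho(t)$ are both affine, which forces $\rho$ to be constant. The ratio $\|\Phi_l^S\|/\|\Phi_l^T\|$ is continuous on the union of the chords, which is connected. It is therefore a single constant $\rho_l$.

Put $\rho_0=\rho_L=1$ and $\tilde F_l(z)=F_l^S(\rho_{l-1}z)/\rho_l$. Matching means exactly that each $\tilde F_l$ agrees with $F_l^T$ on the curves $\Phi^T_{l-1}\circ x_e$. The student's cost is
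$$\sum_l\frac{\rho_l}{\rho_{l-1}}R(\tilde F_l).\tag{7}$$

**Slopes along bent chords.** For $v$ as in Section 4.2, let $V(v)$ be half the total variation of $v'$ on $\mathbb R$. This is a seminorm.

Consider a maximal open interval on which $v\neq0$. The variation of $v'$ there is at least the sum of the absolute inward slopes at its finite endpoints. Indeed, these slopes have opposite signs if the interval is bounded, and $v'$ is eventually zero if it is not. So $J(v)\le V(v)$, and consequently $V(\sigma\circ v)\le V(v)+J(v)\le2V(v)$.

Let
$$N_l=\sup_{\|w\|=1}\Big(\sum_eV(\langle w,\Phi_l^T\circ x_e\rangle)^2\Big)^{1/2}.$$
Then $N_0=n\Lambda$, and the triangle inequality gives $N_l\le(\|A_l^T\|+2R(F_l^T))N_{l-1}$. Hence $N_{l-1}\le nB_l$. In particular $G_k\le n^2B_l/\sqrt2$, so the hypothesis implies $n>d$.

**Blockwise recovery.** In block $l$, let $u\notin\{\pm h_k\}$. By (1), $|E(u)|\le(d+1)^2/2$. Therefore
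$$\sum_kK_k(u)\le\sum_{e\in E(u)}J(u\circ\Phi^T_{l-1}\circ x_e)\le\frac{d+1}{\sqrt2}\,nB_l<\gamma_ln^2.$$
Lemma A.2 gives $R(\tilde F_l)\ge R(F_l^T)$, with equality only if $\tilde F_l=F_l^T$.

The ratios in (7) have product one. By the AM–GM inequality, $\sum_l(\rho_l/\rho_{l-1})R(F_l^T)$ attains its minimum over them. So minimizers exist, and each has $\tilde F_l=F_l^T$ for all $l$. Composing the blocks proves the claim. $\square$

### A.5 Proof of Theorem 4.4

Put $\Pi_0=0$, so that $\varphi_w(x)=\max_{0\le p\le P}\langle w,\Pi_px\rangle$. The hyperplanes $\langle w_k,(\Pi_p-\Pi_{p'})x\rangle=0$, for $p<p'$, are distinct. Almost surely no example lies on one, and no point of a chord lies on two.

Call a point where $\varphi_{w_k}\circ x_e$ changes slope a kink of channel $k$. Let $K_k(w)$ be the sum of the slope jumps of $\varphi_w$ at these kinks, and let $G_k=K_k(w_k)$. Identity (3) still holds. By the argument of Lemma A.2, it suffices to show that $K_k(w_{k'})=0$ for $k\ne k'$, and that $\sum_kK_k(w)/G_k<1$ for every unit $w$ that is not a teacher filter.

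A slope jump requires two responses to tie. Hence $K_k(\pm w_{k'})=0$ for $k\neq k'$. Also $K_k(-w_k)=0$. Otherwise the unique tied pair would attain both the maximum and the minimum, and all $P+1\ge3$ responses would tie.

For the remaining $w$, apply Lemma A.1 to the hyperplanes above, with $\mathcal M=\{\Pi_p-\Pi_{p'}\}$. The patches are disjoint, so the only exceptional unit vectors are the $\pm w_k$. Thus the forests in $E(w)$ have at most $D-1$ edges.

Put $y_i=\max_p|\langle w,\Pi_px_i\rangle|$. By convexity, the jumps of $\varphi_w$ on the chord $\{i,j\}$ total at most $2(y_i+y_j)$. By (1), the degrees in $E(w)$ satisfy $\sum_i\deg(i)^2\le D^3$. So
$$\sum_kK_k(w)\le2\sum_i\deg(i)\,y_i\le2D^{3/2}\|y\|_2.$$
Each of the $P^n$ ways of choosing one patch per image gives an $n\times D$ Gaussian matrix. A union bound yields $\sup_w\|y\|_2\le C_1\sqrt{n\log P}$ with probability at least $1-e^{-n}$.

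Finally, let $g_i=\nabla\varphi_{w_k}(x_i)$. We have $\langle g_i,x_i\rangle=\varphi_{w_k}(x_i)$ and $\langle g_i,\bar x\rangle\le\varphi_{w_k}(\bar x)$. Hence
$$\frac{G_k}{n^2}=\frac1{n^2}\sum_{i<j}\langle g_j-g_i,x_j-x_i\rangle\ge\frac1n\sum_i\varphi_{w_k}(x_i)-\varphi_{w_k}(\bar x).$$
The right side is a $2/\sqrt n$-Lipschitz function of the sample, with mean $(1-n^{-1/2})\mathbb E\varphi_{w_k}\ge c_1\sqrt{\log P}$. So all $G_k\ge\frac12c_1n^2\sqrt{\log P}$, except with probability $2me^{-c_2n}$. Then $\sum_kK_k(w)/G_k\le C_2(D/n)^{3/2}$, which is below one for large enough $C$. $\square$

### A.6 Proof of Theorem 4.5

By the first step of Section A.4 and the scale condition, $\Phi_l^S=\Phi_l^T$ on the chords. The problem therefore separates over blocks. Apply Lemma A.2 with $\pi=J$ to the class of splitting neurons. Since $J(h_k)=G_k$, condition (2) reads $\sum_kK_k(u)<J(u)$.

The weak inequality always holds. Equality requires every zero of $u$ with a nonzero one-sided slope to be a teacher kink. Such a zero exists on each chord joining an example where $u$ is active to one where it is inactive. These chords form a connected graph on all $n$ examples. So equality would give $E(u)$ a tree with $n-1\ge d+1$ edges, which Lemma A.1 excludes unless $u=\pm h_k$.

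For sharpness, let $n=d+1\ge3$ and take Gaussian data. Let the scalar teacher have two non-parallel neurons with positive weights. With positive probability, both are active only at $x_1$. Write the teacher as $\alpha_1\sigma(g_1)+\alpha_2\sigma(g_2)$ with $g_1(x_1)=g_2(x_1)=1$.

Define affine functions $g_1',g_2'$ by exchanging the values of $g_1,g_2$ at $x_2$ and keeping their values at the other examples. Adding
$$\min(\alpha_1,\alpha_2)\big[\sigma(g_1')+\sigma(g_2')-\sigma(g_1)-\sigma(g_2)\big]$$
changes neither the values on the chords nor the penalty. Almost surely $g_1$ and $g_2$ differ at both $x_2$ and $x_3$. So the new hyperplanes differ from the old ones, and the function changes. $\square$

### A.7 Proof of Proposition 4.6

Let $x=y+\zeta$, with $y$ uniform on $\{\pm1\}^d$ and $\zeta$ independent and uniform on $(-\epsilon,\epsilon)^d$. Let $\psi$ equal $(-1)^i$ within distance $\frac12$ of $r-2i$, for $i=0,\dots,r$. Make it affine between these intervals and constant outside them. With independent standard Gaussians $c_S$, set
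$$f^T(x)=\sum_{|S|=r}c_S\,\psi\Big(\sum_{j\in S}x_j\Big).$$
On a neighborhood of the $\epsilon$-ball around $x$, the teacher equals the constant $\langle c,\chi(y)\rangle$, where $\chi_S(y)=\prod_{j\in S}y_j$. So its robust accuracy is one.

(a) Let $n\ge C_rd$. With probability at least $1-e^{-d}$, we have $\Lambda=O(1)$, and for every $S$ at least $2^{-r-1}n$ examples have $y_S$ all positive and at least as many have it all negative. Every neuron belonging to $S$ separates these two groups, so $\gamma\ge4^{-r-1}$. Theorem 4.1 applies.

(b) The learner's only information about $c$ is its projection $\Pi c$ onto the span of the $\chi(y_i)$. At a fresh $y$, the best rule predicts the sign of $\langle\Pi c,\chi(y)\rangle$. Averaged over $c$, this rule is correct with probability
$$\tfrac12+\tfrac1\pi\arcsin\varrho\le\tfrac12+\tfrac\varrho2,\qquad\varrho^2=\|\Pi\chi(y)\|^2\Big/\tbinom dr.$$
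Since $\mathbb E\chi\chi^\top=I$, we have $\mathbb E\varrho^2\le n/\binom dr$. Jensen's inequality finishes the bound.

(c) Let $w=\mathbf 1/\sqrt d$ and $u(x)=\langle w,x\rangle-\max_i\langle w,x_i\rangle$. For every $a$, the student $f^T+a\sigma(u)$ matches. It differs from the teacher at a fresh example with probability at most $1/(n+1)$.

The perturbation $\epsilon\mathbf 1$ raises $u$ by $\epsilon\sqrt d$, while $u(x)\ge-O(\sqrt{\log n})$ with probability tending to one by Hoeffding's inequality. The teacher is bounded. So for large $|a|$, all but an $o(1)$ fraction of the perturbed inputs receive the label $\mathrm{sign}(a)$. Choose this to be the minority label. $\square$
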